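# The Number of Critical Points of Definable Least-Squares Problems, with the Exact Exponent for Sigmoidal Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sontag proved that fitting a definable analytic family of functions to generic data gives only finitely many critical functions of the quadratic loss. We determine how this number grows with the sample size $N$. For every definable architecture with $r$ parameters, random inputs, and targets containing a little noise, its expectation is $O(N^{r+\varepsilon})$. No bound is imposed on the parameters, and the exponent $r$ is optimal. Without noise the growth can be arbitrarily fast. For single-hidden layer tanh nets with $K$ units and $m$ inputs distributed over a cube, the exact exponent is $mK$, whereas the classical estimate is $2^{8(NK)^2}$.

## 1 Introduction

To fit a function $\beta(x,u)$ with parameters $x\in\mathbb R^r$ to data $(u_1,y_1),\dots,(u_N,y_N)$, one usually applies a local search method to

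$$E^{(u,y)}(x)=\frac12\sum_{j=1}^N\bigl(\beta(x,u_j)-y_j\bigr)^2 .$$

Such a method may stop at any critical point, so one wants to know how many there are. The basic example is the single-hidden layer net

$$\beta(x,u)=c_0+\sum_{i=1}^K c_i\tanh(A_iu+b_i),\qquad u\in\mathbb R^m, \tag{1}$$

which has $r=K(m+2)+1$ parameters.

Sontag [16] treated every analytic $\beta$ definable from the exponential and restricted analytic functions. He showed that for $N\ge 2r+1$ and generic data, the critical points compute only finitely many distinct functions. In this generality his argument gives no estimate. For the nets (1), Khovanskii's theory gave him the upper bound $2^{8(NK)^2}$, while his lower bound does not grow with $N$.

We find the order of growth in $N$ when "generic" is given a probabilistic meaning. The targets may be arbitrary bounded functions of the inputs, plus independent noise.

- For every definable architecture and tamely distributed inputs, the expected number of critical functions is $O(N^{r+\varepsilon})$ for each $\varepsilon>0$ (Theorem 1). The noise may be as small as any fixed negative power of $N$. The result covers deep nets, shared weights, softmax units, and continuous symmetries.
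- For completely arbitrary inputs and a fixed noise level, the expected number of nondegenerate critical points is $O(N^{2r})$ (Theorem 2).
- The exponent $r$ is attained by a single neuron. Without noise, no growth rate is valid for all definable architectures (Propositions 5.3 and 5.4).
- For the nets (1), with inputs distributed over a cube, the expected number of critical points is $O(N^{mK+\varepsilon})$. It is at least $cN^{mK}$ when the targets are pure noise (Theorem 3).

The general statements count critical points whose *outputs* lie in a prescribed range. This is no restriction if the output layer is linear. Our constants depend on the architecture and are not explicit.

The published upper bounds for sigmoidal losses that we know of, including the Betti number estimates in [7], rest on Khovanskii's theorem (see [13] for a recent version) and are exponential in $N^2$. Polynomial bounds for decision boundaries are known when the weights lie on a lattice [12]. On compact parameter sets, Mei, Bai and Montanari [14] match empirical critical points with those of a nondegenerate population loss. Auer, Herbster and Warmuth [1] found data giving a single neuron $\lfloor N/r\rfloor^r$ local minima. Theorem 1 says that, on random data, no definable architecture exceeds their exponent.

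Two earlier lines of work suggested that averaging should help. Random fewnomials have few zeros [6, 8], and our proof of Theorem 2 follows those papers in splitting a Kac–Rice integral into terms that each involve few summands. Also, pathological intersections with definable sets exist [11] but are rare [4].

The sharp exponent needs a different argument. At each parameter, the Taylor expansions of all $N$ outputs are controlled by those of boundedly many "prominent" samples. Only $N^{r+\varepsilon}$ small sets of prominent samples occur. Each such set gives a bounded number of charts in which the whole loss can be compared with polynomials. The ingredients are random sampling in the spirit of Clarkson and Shor [10], the parametrization theorem of Pila and Wilkie [15], and Yomdin's method of Taylor approximation [19].

Section 2 fixes the setting. Section 3 counts sets of prominent samples, and Section 4 bounds critical points in terms of them. Section 5 proves the general theorems and shows their sharpness. Section 6 treats the nets (1). The standard facts that we use are collected in Appendix A.

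## 2 Architectures and Random Data

"Definable" refers to a fixed o-minimal expansion of the real field, such as the one used in [16].

**Definition 2.1** An *architecture* consists of a definable open set $\mathbb X\subseteq\mathbb R^r$, a definable connected open set $\mathbb U\subseteq\mathbb R^m$, and a definable analytic function $\beta:\mathbb X\times\mathbb U\to\mathbb R$. □

As in [16], write $x\sim x'$ if $\beta(x,\cdot)=\beta(x',\cdot)$. An equivalence class is *critical* if it contains a critical point of $E^{(u,y)}$. Let $\rho(u,y)$ be the number of critical classes, and $\rho_S(u,y)$ the number of those with $|\beta(x,u_j)|<S$ for all $j$.

**Definition 2.2** The inputs are *tamely distributed* if $u_j=\Lambda(\omega_j)$, where $\Lambda:(0,1)^m\to\mathbb U$ is a fixed definable injection and the $\omega_j$ are independent, with a common density lying between two positive constants.

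For $S\ge1$, the targets are *$S$-diffuse* if, conditionally on the inputs, they are independent and their densities are $S$-Lipschitz on $\mathbb R$ and vanish outside $[-S,S]$. □

The target densities may depend on $j$ and on the inputs in any measurable way. They are automatically bounded by $S$. For $W\subseteq\mathbb U$, we write $\operatorname{vol}W$ for the Lebesgue measure of $\Lambda^{-1}(W)$.

**Remark 2.3** Uniform inputs on a cube are tamely distributed. So are Gaussian inputs, because the Gaussian distribution function can be adjoined to any o-minimal expansion of the real field without losing o-minimality [17]. □

The letters $C,c$ denote positive constants that may change from line to line. They never depend on $N$, $S$, or the data.

## 3 Prominent Samples

Fix an integer $k\ge2$. Put

$$v(x,u)=\bigl(\partial_x^\alpha\beta(x,u)\bigr)_{|\alpha|\le k+1}\in\mathbb R^D ,$$

and let $V_x$ be the space of functions of $u$ spanned by the coordinates of $v(x,\cdot)$.

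Given $u_1,\dots,u_N$, an index $j$ is *prominent at $x$* if some $g\in V_x$ satisfies

$$g(u_j)=1,\qquad |g(u_l)|\le l/j\quad (l=1,\dots,N). \tag{2}$$

Let $P_q(u)$ be the number of subsets of $\{1,\dots,N\}$, of size at most $q$, whose elements are all prominent at one and the same $x$. The empty set is included.

Given a constant $\kappa\ge1$, call $u\in\mathbb U$ a *$\tau$-outlier for $x$* if some $g\in V_x$ has

$$g(u)=1,\qquad \operatorname{vol}\{|g|>1/\kappa\}\le\tau .$$

**Definition 3.1** The *outlier dimension is at most $d$* if, for every $k$, there are a constant $\kappa$, a definable set $\Theta$ of dimension at most $d$, and a definable family of sets $W(\theta,\tau)\subseteq\mathbb U$, for $\theta\in\Theta$ and $\tau>0$, such that:

1. For each $\eta\in(0,1)$, $\operatorname{vol}W(\theta,\tau)\le C_\eta\tau^{1-\eta}$.
2. For each $x$ there is a $\theta$ such that, for all $\tau$, the set $W(\theta,\tau)$ contains every $\tau$-outlier for $x$. □

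**Proposition 3.2** *The outlier dimension is always at most $r$.*

*Proof.* Volume need not be a definable function of parameters, so we first construct a substitute. For definable $Z\subseteq(0,1)^m$, with slices $Z_s$ over the first coordinate, define recursively

$$\operatorname{vol}^*Z=\sup_{t>0}\ t\cdot\operatorname{length}\{s\mid \operatorname{vol}^*Z_s>t\}.$$

For $m=0$, the value is $1$ or $0$ according as $Z$ is nonempty or empty. Subsets of the line in a definable family consist of boundedly many intervals and points. Hence $\operatorname{vol}^*$ is a definable function of parameters. Moreover,

$$\operatorname{vol}^*Z\le\operatorname{vol}Z\le\eta^{-m}(\operatorname{vol}^*Z)^{1-\eta}. \tag{3}$$

Both inequalities follow by induction and Fubini's theorem. The first uses Markov's inequality. For the second, the decreasing rearrangement of $s\mapsto\operatorname{vol}^*Z_s$ is at most $(\operatorname{vol}^*Z)/s$, and $\int_0^1s^{\eta-1}ds=1/\eta$. We transfer $\operatorname{vol}^*$ to $\mathbb U$ through $\Lambda$.

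Take $\kappa=3D$ and $\Theta=\mathbb X$. For given $(x,\tau)$, call $a\in\mathbb R^D$ *admissible* if

$$Z_a=\{u\mid |a\cdot v(x,u)|>1/\kappa\}$$

satisfies $\operatorname{vol}^*Z_a\le\tau$. Let $W(x,\tau)$ consist of those $u$ with $a\cdot v(x,u)=1$ for some admissible $a$. This family is definable, and by (3) it contains the outliers.

Consider the admissible vectors of norm at most $R$. Choose among them a basis $a_1,\dots,a_s$ of their span whose determinant, in absolute value, is at least half the supremum. By Cramer's rule, each of these admissible vectors has coordinates bounded by $2$ in this basis. So $a\cdot v(x,u)=1$ forces $|a_i\cdot v(x,u)|\ge1/(2D)$ for some $i$, which gives $u\in Z_{a_i}$.

The corresponding part of $W(x,\tau)$ therefore has volume at most $D\eta^{-m}\tau^{1-\eta}$. These parts increase to $W(x,\tau)$ as $R\to\infty$. ■

**Proposition 3.3** *Suppose that the inputs are tamely distributed and the outlier dimension is at most $d$. Then for all $k$, $q$ and $\varepsilon>0$,*

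$$\mathbb E\,P_q(u)\le CN^{d+\varepsilon}.$$

*Proof.* Assume $N\ge2$. Apply Fact A.5 to the sets $W(\theta,\tau)$ and to the sets $\{|g|>1/\kappa\}$, where $g\in V_x$ and $x\in\mathbb X$. Take the failure probability to be $N^{-q}$. Since $P_q\le CN^q$, the exceptional event contributes at most $C$ to the expectation. We work outside that event.

Let $j$ be prominent at $x$, with $2^i\le j<2^{i+1}$, and take $g$ as in (2). The set $\{|g|>1/\kappa\}$ contains none of the first $\lfloor j/\kappa\rfloor$ inputs. Its volume is therefore at most

$$\tau_j:=C\,2^{-i}\log N .$$

Thus $u_j$ is a $\tau_j$-outlier for $x$. Consequently, for a suitable $\theta$, all indices prominent at $x$ belong to

$$T(\theta)=\{j\mid u_j\in W(\theta,\tau_j)\}.$$

Each dyadic block contributes at most

$$C2^i(2^{-i}\log N)^{1-\eta}+C\log N$$

indices to $T(\theta)$. Hence $|T(\theta)|\le CN^\eta\log^2N$. By Fact A.4, there are at most $CN^d$ different sets $T(\theta)$. So

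$$P_q\le CN^d(N^\eta\log^2N)^q,$$

and it remains to choose $\eta$ small. ■

## 4 From Prominent Samples to Critical Points

In this section the inputs are fixed and arbitrary. We require only that $\beta$ be definable and of class $C^{k+1}$ in $x$. Let $\nu_S(u,y)$ count the critical points that are nondegenerate or are strict local minima, and that satisfy $|\beta(x,u_j)|<S$ for all $j$.

**Proposition 4.1** *For $S$-diffuse targets,*

$$\mathbb E_y\,\nu_S\le C(NS)^{2r}, \tag{4}$$

$$\mathbb E_y\,\nu_S\le C\,P_{D+r}(u)\,(NS)^{3r(r+1)/(k-1)}. \tag{5}$$

In proving (5), we will control derivatives only on a set cut out by about $N$ conditions. The following lemma, a simple relative of the roadmap construction [9], allows Taylor's formula to be used on such a set.

**Lemma 4.2** *Let $Q\subset\mathbb R^r$ be a closed cube of side at most $\delta$. Let $Y_1,\dots,Y_n$ be closed subsets of $Q$ from a fixed definable family, and put $Y=\bigcap_jY_j$. Call a sequence $J$ of at most $r$ indices* active *if some point of $Y$ lies on the boundary of $Y_j$ relative to $Q$ for every $j$ in $J$.*

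*Then one can mark at most $C$ points of $Y$ for each active sequence, so that every point of $Y$ is joined to a marked point by a path in $Y$ of length at most $C\delta$.*

*Proof.* Define compact sets by

$$\Sigma_\emptyset=Q,\qquad \Sigma_{Jj}=Y_j\cap\overline{\Sigma_J\setminus Y_j}.$$

The set $\Sigma_{Jj}\subseteq\Sigma_J$ is the frontier of $\Sigma_J\setminus Y_j$, so its dimension is smaller than that of $\Sigma_J$. In particular, $\Sigma_J$ is empty when $J$ has length greater than $r$.

These sets belong to one definable family, and so have boundedly many components. Choose a point in each component of each $\Sigma_J$, and mark it if it lies in $Y$. In that case $J$ is active.

From a point of $Y\cap\Sigma_J$, move inside $\Sigma_J$ toward the chosen point of its component, along a path of length at most $C\delta$ (Fact A.2). If the path stays in $Y$, we reach a marked point. Otherwise, stop at the infimum of the times at which the path is outside $Y$. The stopping point lies in $Y\cap\Sigma_{Jj}$ for some $j$, and we repeat from there. Starting from $J=\emptyset$, this takes at most $r+1$ steps. ■

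*Proof of Proposition 4.1.* Write $f_j(x)=\beta(x,u_j)$.

*Step 1: auxiliary outputs.* For $\lambda>0$, adjoin the $D$ outputs $\lambda x^\alpha$, $|\alpha|\le k+1$, with independent targets of density $(1-|t|)_+$. There are now $n=N+D$ outputs $f_j$. Let $v_j(x)\in\mathbb R^D$ be the vector of derivatives of $f_j$ of order at most $k+1$. These vectors span $\mathbb R^D$ at every $x$.

As $\lambda\to0$, the new loss converges locally in $C^2$ to the old loss plus a constant. Nondegenerate critical points and strict local minima have nearby critical points after such a perturbation. By Fatou's lemma, it suffices to bound the expected number of *all* critical points of the new loss with $|f_j|\le S$ for every $j$, uniformly in $\lambda$. The uniformity is automatic below, since $\lambda$, $S$ and the $u_j$ enter only as parameters of definable families.

*Step 2: the area formula.* Let $I$ be a set of $r$ indices. Where the gradients $\nabla f_i$, $i\in I$, are independent, define $C^k$ functions $M_{ji}$ by

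$$\nabla f_j=\sum_{i\in I}M_{ji}\nabla f_i .$$

The critical point equations become $\Psi(x)=(y_i)_{i\in I}$, where

$$\Psi_i=f_i+\sum_{j\notin I}(f_j-y_j)M_{ji}. \tag{6}$$

Condition on the targets outside $I$, and let $p$ be the joint density of those in $I$. Both $p$ and its Lipschitz constant are at most $CS^r$. By the area formula, the expected number of solutions in a measurable set $Z$ is

$$\int_Z|\det D\Psi|\;p(\Psi). \tag{7}$$

The same formula applies after composing $\Psi$ with any $C^1$ map from an open subset of $\mathbb R^r$.

*Step 3: proof of (4).* Let $Z_I$ be the set where the $M_{ji}$ are defined, all $|M_{ji}|\le1$, and all $|f_j|\le S$. Choosing $I$ to maximize $|\det(\nabla f_i)_{i\in I}|$ shows that these sets cover the points to be counted. Differentiating (6) gives

$$d\Psi_i=\sum_{j=1}^nM_{ji}\,df_j+\sum_{j\notin I}(f_j-y_j)\,dM_{ji}.$$

On $Z_I$, therefore, $|\det D\Psi|$ is at most $(2S)^r$ times a sum of at most $(2n)^r$ terms $|\det D\phi|$, where each coordinate of $\phi$ is some $f_j/S$ or $M_{ji}$.

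Each map $\phi$ involves at most $2r$ outputs. By uniform finiteness, its fibers have at most $C$ isolated points. Since $\phi(Z_I)\subseteq[-1,1]^r$, the area formula gives $\int_{Z_I}|\det D\phi|\le C$. Summing (7) over the at most $n^r$ sets $I$ proves (4).

*Step 4: bases and charts.* Put $w_j=1/j$ for $j\le N$, and $w_j=1$ for the auxiliary outputs. For a set $B$ of $D$ indices, let $X_B$ consist of those $x$ where the vectors $w_bv_b(x)$, $b\in B$, form a basis in which every $w_jv_j(x)$ has coordinates in $[-1,1]$. Maximizing the absolute determinant shows that the sets $X_B$ cover $\mathbb X$.

Suppose that $x\in X_B$, that $j\le N$, and that some coordinate of $w_jv_j(x)$ equals $\pm1$. The corresponding coordinate functional gives a function $g$ satisfying (2), so $j$ is prominent at $x$. This applies in particular to every nonauxiliary element of $B$.

For $I\subseteq B$ of size $r$, let $X^0_{B,I}$ be the set where:

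- the $v_b$, $b\in B$, form a basis;
- $|f_b|\le S$ for $b\in B$;
- $I$ maximizes $|\det(\nabla f_i)_{i\in I}|$ among the $r$-element subsets of $B$.

That maximum is positive, and $|M_{bi}|\le1$ on $X^0_{B,I}$. Apply Fact A.3 to the image of $X^0_{B,I}$ under

$$x\mapsto\Bigl(\frac{x}{\sqrt{1+|x|^2}},\ (f_b/S)_{b\in B},\ (M_{bi})_{b\in B,\,i\in I}\Bigr).$$

Only $D$ outputs are involved. We obtain at most $C$ maps $\gamma:(0,1)^r\to X^0_{B,I}$ of class $C^k$, from a fixed definable family, whose images cover $X^0_{B,I}$. The derivatives of order at most $k$ of $(f_b/S)\circ\gamma$ and of $M_{bi}\circ\gamma$ are bounded by $C$.

Suppose that $\gamma(t)\in X_B$. At this point $v_j=\sum_ba_bv_b$ with $|a_b|\le N$. Holding the $a_b$ fixed, all derivatives of $f_j-\sum_ba_bf_b$ of order at most $k+1$ vanish there. Since $M_{ji}$ depends linearly on $\nabla f_j$, all derivatives of $M_{ji}-\sum_ba_bM_{bi}$ of order at most $k$ vanish there too.

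At $t$, the derivatives of order at most $k$ of $f_j\circ\gamma$ and $M_{ji}\circ\gamma$ are thus bounded by $CNS$ and $CN$ respectively. By (6), the map $F=\Psi\circ\gamma$ satisfies

$$|\partial^\alpha F|\le A:=CN^3S\quad\text{on }\gamma^{-1}(X_B),\qquad|\alpha|\le k. \tag{8}$$

*Step 5: proof of (5).* Define $\delta$ by $\delta^{k-1}=S^{-r}A^{-r-1}$. Divide any closed subcube of $(0,1)^r$ into at most $C\delta^{-r}$ cubes $Q$ of side at most $\delta$. Our estimates will not depend on the subcube, so they extend to $(0,1)^r$ by exhaustion.

Fix $B,I,\gamma,Q$. Let $Y_j$ consist of those $t\in Q$ for which $w_jv_j(\gamma(t))$ has coordinates in $[-1,1]$ in the weighted basis $B$. These coordinates are continuous in $t$. So $Y_j$ is closed, and at its relative boundary points some coordinate equals $\pm1$. Apply Lemma 4.2 to

$$Y=\bigcap_jY_j=Q\cap\gamma^{-1}(X_B).$$

Let $\Pi$ be the Taylor polynomial of $F$ of degree $k-1$ at a marked point. Consider a path in $Y$ of length at most $C\delta$ starting at that point. The derivatives of $F-\Pi$ of order less than $k$ vanish at its start. Those of order $k$ are bounded by $A$ along it, by (8). Repeated integration along the path gives

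$$|F-\Pi|+|DF-D\Pi|\le CA\delta^{k-1}$$

at its end. At that end, therefore,

$$|\det DF|\,p(F)\le|\det D\Pi|\,p(\Pi)+CS^rA^{r+1}\delta^{k-1}=|\det D\Pi|\,p(\Pi)+C .$$

By Bézout's theorem and the area formula,

$$\int_{\mathbb R^r}|\det D\Pi|\,p(\Pi)\le(k-1)^r .$$

It follows that $\int_Y|\det DF|\,p(F)$ is at most $C$ times the number of marked points, and hence at most $C$ times the number of active sequences.

If $J$ is active, Step 4 shows that all nonauxiliary indices in $B$ and $J$ are prominent at a common point. There are at most $CP_{D+r}(u)$ pairs $(B,J)$ with this property. Each is counted for at most $C\delta^{-r}$ choices of $(I,\gamma,Q)$. Since

$$\delta^{-r}\le C(NS)^{3r(r+1)/(k-1)},$$

this proves (5). ■

## 5 The Number of Critical Classes

We return to architectures as in Definition 2.1. Their critical points may be degenerate, and may form continua. The next lemma reduces the counting of classes to that of nondegenerate points.

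**Lemma 5.1** *For each $k\ge2$, there are finitely many definable $C^{k+1}$ cells $Z\subseteq\mathbb X$, independent of $N$ and of the data, such that:*

1. *Every critical class contains a critical point of one of the restrictions $E^{(u,y)}|_Z$.*
2. *If $N\ge2r+1$ and $u$ lies outside a definable subset of $\mathbb U^N$ of positive codimension, then for almost every $y$ all critical points of these restrictions are nondegenerate.*

*Proof.* Choose a definable set of representatives for $\sim$. We partition it into $C^{k+1}$ cells $Z$ so that, at each $z\in Z$:

(a) the function $\partial_\xi\beta(z,\cdot)$ is not identically zero for any nonzero $\xi\in T_zZ$;

(b) whenever $x\sim z$ and $\xi\in T_zZ$, there is $\zeta\in\mathbb R^r$ with $\partial_\xi\beta(z,\cdot)=\partial_\zeta\beta(x,\cdot)$.

On any cell of representatives, the sets where (a) or (b) fails are definable. We claim that they have empty interior.

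If (a) failed on an open set, definable choice would give a nonvanishing $C^1$ field of offending vectors on a smaller open set. Its integral curves would contain distinct equivalent representatives, which is impossible.

If (b) failed on an open set, we could choose an offending $x=s(z)$, with $s$ of class $C^1$ on a smaller open set. Differentiating $\beta(s(z),\cdot)=\beta(z,\cdot)$ would give a contradiction.

Cell decomposition and induction on dimension now yield the partition. Property (b) implies Part 1.

For Part 2 we use the dimension count of [16, Theorem 1]. By (a), analyticity, and connectedness of $\mathbb U$, each function $\partial_\xi\beta(z,\cdot)$ with $\xi\ne0$ has a zero set of dimension at most $m-1$. The input sequences on which some such function vanishes thus form a set of dimension at most

$$2r+N(m-1)<Nm .$$

For all other inputs, $z\mapsto(\beta(z,u_j))_j$ is an immersion on each cell. Degenerate critical points then occur only when $y$ is a critical value of the endpoint map of the normal bundle. These values form a null set by Sard's theorem. ■

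**Theorem 1** *Fix an architecture, a tame input distribution, and $\varepsilon>0$. There is a constant $C$ such that, for all $N\ge2r+1$, $S\ge1$, and $S$-diffuse targets,*

$$\mathbb E\,\rho_S(u,y)\le C\,N^{r+\varepsilon}S^\varepsilon .$$

*If the outlier dimension is at most $d$, then $r$ may be replaced by $d$ in this bound.*

*Proof.* Choose $k$ with $3r(r+1)/(k-1)<\varepsilon/2$, and take the cells of Lemma 5.1. The exceptional inputs have probability zero, because definable injections preserve dimension. Each zero-dimensional cell contributes at most one class.

Parametrize each remaining cell by a definable $C^{k+1}$ diffeomorphism $\psi$ from an open subset of Euclidean space, and apply (5) to the family $\beta(\psi(t),u)$. Its derivatives in $t$ of order at most $k+1$ belong to $V_{\psi(t)}$. So an index prominent at $t$ is also prominent at $\psi(t)$ for the original architecture. Almost surely, then,

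$$\mathbb E_y\,\rho_S\le C\,P_{D+r}(u)\,(NS)^{\varepsilon/2}.$$

Now apply Propositions 3.2 and 3.3. ■

**Theorem 2** *For every input sequence and $S$-diffuse targets,*

$$\mathbb E_y\,\nu_S\le C(NS)^{2r}.$$

*The same bound holds for $\rho_S$ if $N\ge2r+1$ and $u$ lies outside a definable set of positive codimension.*

*Proof.* Apply (4) to the architecture and to the cells of Lemma 5.1. ■

**Remark 5.2** Suppose that the output layer is linear. Differentiating the loss along a rescaling of that layer gives $\sum_j(f_j-y_j)f_j=0$ at each critical point. Hence $\|f\|\le\|y\|\le S\sqrt N$, and $\rho=\rho_{2S\sqrt N}$. Theorem 1 then holds for $\rho$ itself. □

### 5.1 Sharpness

The first example adapts the construction in [1] to random data.

**Proposition 5.3** *For $\beta(x,u)=\tanh(x\cdot u)$ on $\mathbb R^r\times\mathbb R^r$, there are a fixed tame input distribution and a fixed diffuse target distribution such that*

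$$\rho(u,y)\ge c\,(N/\log N)^r$$

*with probability tending to one.*

*Proof.* Take $\omega$ uniform, and write $r\omega_1=i-1+t$ with $i\in\{1,\dots,r\}$ and $t\in(0,1]$. Let $\Lambda(\omega)$ have $i$th coordinate $\Omega=\exp(\exp(1/t))$, and remaining coordinates $\omega_2,\dots,\omega_r$. Call $i$ the *type* of this input. Give the targets a Lipschitz density supported in $[1/4,3/4]$.

With probability tending to one, the numbers $t_j$ are separated by at least $N^{-3}$, and each type has at least $cN/\log N$ samples with $t_j<1/(10\log N)$. For such a sample $j$ and any other sample $l$, we have $|\log\Omega_j-\log\Omega_l|\ge N$.

Select one such sample $j_i$ of each type $i$. On the box

$$1/10\le x_i\Omega_{j_i}\le2\qquad(i=1,\dots,r),$$

every unselected output stays within $O(e^{-N})$ of a constant, either $0$ or $1$. So on this box the loss equals

$$\text{constant}+\frac12\sum_i\bigl(\tanh(x_i\Omega_{j_i})-y_{j_i}\bigr)^2+o(1),$$

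and it has an interior minimum. Different selections give disjoint boxes, and distinct parameters compute distinct functions. ■

The second example, in the spirit of [11], shows that genericity cannot take the place of noise.

**Proposition 5.4** *For every $G:\mathbb N\to\mathbb N$ there is a one-parameter architecture, definable from restricted analytic functions, with the following property. For each $N\ge2$, $\rho_1(u,y)\ge G(N)$ on a nonempty open set of data with targets in $(-1,1)$.*

*Proof.* For any positive integers $M_n$, the function

$$b(x,s)=x+\sum_{n\ge1}e^{-nM_n}\sin(M_nx)\,\frac{s^n}{n!}$$

is entire. Put $\beta(x,(s,s'))=s'b(x,s)$ on $(-1,1)\times(-1,1)^2$. Taking $s=0$ shows that distinct parameters are inequivalent.

For $N=n+1$, use the data

$$u_j=(jh,s'),\qquad y_j=2^{-n}(-1)^{n-j}\binom nj,\qquad j=0,\dots,n.$$

As $h\to0$, the function $(2/h)^n\sum_jy_jb(x,jh)$ tends in $C^2$ to $e^{-nM_n}\sin(M_nx)$. So for $M_n$ large and $h$ small, it has at least $G(N)$ nondegenerate critical points. The loss equals

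$$\text{constant}-s'\sum_jy_jb(x,jh)+O(s'^2)$$

in $C^2$. These critical points therefore persist for small $s'>0$, and then for all nearby data. ■

## 6 The Exact Exponent for Single-Hidden Layer Nets

Now let $\beta$ be given by (1), with $\mathbb U=(0,1)^m$. As in [16], $\mathbb X$ consists of the *irreducible* parameters: $c_i\ne0$ and $A_i\ne0$ for $i\ge1$, and $(A_i,b_i)\ne\pm(A_l,b_l)$ for $i\ne l$. Each class has $2^KK!$ elements [16, Lemma 6.3], so counting classes and counting parameters differ by a constant factor.

**Theorem 3** *Fix $m,K\ge1$.*

1. *Let the inputs be independent, with a common density on $(0,1)^m$ lying between two positive constants. For $\varepsilon>0$, $N\ge2r+1$, and $S$-diffuse targets, the expected number of critical parameters is at most $CN^{mK+\varepsilon}S^\varepsilon$.*
2. *Let the inputs be uniform and the targets have density $(1-|t|)_+$, all independently. For large $N$, the expected number of critical parameters is at least $cN^{mK}$.*

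### 6.1 The Upper Bound

Part 1 follows from Theorem 1, Remark 5.2, and the next lemma, in which $\Lambda$ is the identity. The lemma confines the outliers to regions determined by the $K$ hyperplanes $h_i(u):=A_iu+b_i=0$, however steep the units are. The volume estimate at its end is a weak form of one due to Bárány and Larman [2].

**Lemma 6.1** *The outlier dimension is at most $mK$.*

*Proof.* The hyperplanes cut the cube into at most $2^K$ open convex polytopes. For a point $u$ in such a polytope $\Omega$, put

$$M(u)=\Omega\cap(2u-\Omega).$$

Every $g\in V_x$ is a linear combination of functions $u^\alpha\tanh^l h_i(u)$, with $|\alpha|\le k+1$ and $l\le k+2$. Let

$$R(u)=\prod_{i=1}^K\bigl(1+e^{-2|h_i(u)|}\bigr)^{k+2},\qquad 1\le R\le R_0:=2^{K(k+2)}.$$

On $\Omega$, the product $gR$ agrees with a function $H$ that is a sum of at most $(k+3)^K$ terms, each a polynomial of degree at most $k+1$ times the exponential of an affine function.

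Put $n=(k+2)(k+3)^K$. For every $z\in\mathbb R^m$, the sequence $H(u+lz)$, $l\in\mathbb Z$, satisfies a nontrivial linear recurrence with constant coefficients, of order at most $n$. Shift the recurrence so that a coefficient of largest absolute value multiplies $H(u)$. This gives

$$|H(u)|\le\sum_{0<|l|\le n}|H(u+lz)| .$$

Take $\kappa=4nR_0$, and suppose that $g$ exhibits $u$ as a $\tau$-outlier. For $z\in(M(u)-u)/n$, all the points $u+lz$ above lie in $\Omega$. At least one of them has $|g|\ge1/(2nR_0)>1/\kappa$. Integrating over $z$, we obtain

$$\operatorname{vol}M(u)\le2n^{m+1}\tau. \tag{9}$$

Let $\theta$ list the normalized vectors $(A_i,b_i)$. It ranges over a semialgebraic subset of a product of $K$ spheres of dimension $m$. Let $W(\theta,\tau)$ consist of the points of the cube that lie on a hyperplane or satisfy (9). This family is semialgebraic, since the volume of a polytope with boundedly many facets is a semialgebraic function of their equations. It contains all the outliers.

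To estimate its volume, divide each $\Omega$ into at most $C$ simplices $\Delta$. If $u\in\Delta$ has barycentric coordinates $t_0,\dots,t_m$, then

$$\operatorname{vol}M(u)\ge c\,t_0\cdots t_m\operatorname{vol}\Delta .$$

Indeed, if $t_0$ is the largest coordinate, each other $t_i$ can vary independently by less than $t_i/m$ without leaving $M(u)$. The function $(t_0\cdots t_m)^{\eta-1}$ is integrable on the standard simplex. By Markov's inequality, the part of $\Delta$ satisfying (9) has volume at most

$$C_\eta\operatorname{vol}\Delta\,\bigl(\tau/\operatorname{vol}\Delta\bigr)^{1-\eta}\le C_\eta\tau^{1-\eta}.\qquad ■$$

### 6.2 The Lower Bound

We show that $m+2$ samples lying very close to a hyperplane can hold a steep unit in equilibrium.

*A model configuration.* Write inputs as $(s,t)\in(0,1)^{m-1}\times(0,1)$. Choose points $p_1,\dots,p_{m+2}\in(0,1)^{m-1}\times\mathbb R$ so that any $m+1$ are affinely independent and the first $m$ have last coordinate zero. Let $\mu_l\ne0$ be the coefficients of their affine dependence.

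Choose an affine function $h^0$, with nonzero coefficient on the last coordinate, such that all $h^0(p_l)\ne0$ and

$$\sum_l\mu_l\coth h^0(p_l)\ne0. \tag{10}$$

This is achieved by making just one of the values $h^0(p_l)$ very small. Put $q_l=a\mu_l\cosh^2h^0(p_l)$, where $a>0$ is so small that all $|q_l|<1/2$.

On the space of affine functions, $h\mapsto\sum_lq_l\tanh h(p_l)$ has gradient

$$\mathcal G(h)=\sum_lq_l\operatorname{sech}^2h(p_l)\,(p_l,1),$$

which vanishes at $h^0$. The Hessian there is the restriction of the form $-2a\sum_l\mu_l\tanh h^0(p_l)\,\xi_l^2$ to the hyperplane $\sum_l\mu_l\xi_l=0$. It is nondegenerate by (10).

Choose a small closed ball $\mathcal H$ about $h^0$, on which the last coefficient stays away from zero. By degree theory, there is $\delta_0>0$ such that every continuous map on $\mathcal H^K$ that is uniformly within $\delta_0$ of $(\mathcal G(h_1),\dots,\mathcal G(h_K))$ has a zero.

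*Copies in the sample.* Let $\delta_1$ be a small constant and $T$ a large one. Choose $K$ disjoint ordered groups of $m+2$ indices. There are at least $cN^{K(m+2)}$ choices. Group $i$ is *good* if the following hold.

- Its first $m$ inputs have $s$-coordinates within $\delta_1$ of those of $p_1,\dots,p_m$, and $t$-coordinates within $\delta_1$ of $i/(K+1)$. They then lie on the graph of a unique affine function $t=\ell_i(s)$, which is uniformly $O(\delta_1)$-close to $i/(K+1)$.
- The map $\varphi_i(s,t)=\bigl(s,\,TN(t-\ell_i(s))\bigr)$ sends its last two inputs to within $\delta_1$ of $p_{m+1}$ and $p_{m+2}$.
- Its targets are within $\delta_1$ of $q_1,\dots,q_{m+2}$.

All $K$ groups are good with probability at least $cN^{-2K}$. Condition on good data for these groups. We look for a critical point whose $i$th unit is $\tanh(h_i\circ\varphi_i)$, with $h_i\in\mathcal H$.

For $h\in\mathcal H$ we have $|h(\varphi_i(s,t))|\ge cTN|t-\ell_i(s)|-C$, with constants independent of $T$. A uniform input therefore contributes $O(1/(TN))$ in expectation to the sum

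$$\sum_{i=1}^K\ \sum_{j\notin\text{group }i}\ \sup_{h\in\mathcal H}\ \bigl(1+|\varphi_i(u_j)|\bigr)\operatorname{sech}^2h(\varphi_i(u_j)). \tag{11}$$

Inputs in the other groups stay a fixed distance from the graph of $\ell_i$, and contribute $o(1)$. By Markov's inequality, (11) is at most $C/T$ with probability at least $1/2$, where $C$ does not depend on $T$. Call this event $\mathcal E$.

*The output weights.* Let $\zeta_j\in\{\pm1\}^{K+1}$ consist of a $1$ followed by the signs of $t_j-\ell_i(s_j)$, each multiplied by the sign of the last coefficient of $h^0$. Break ties arbitrarily. For samples outside the groups, these vectors are independent and identically distributed.

Their second moment matrix $\Gamma$ is uniformly positive definite. This is because the graphs cut the cube into $K+1$ slabs of volume at least $c$, on which $\zeta_j$ takes $K+1$ linearly independent values.

On $\mathcal E$, the inequality $1-|\tanh|\le\operatorname{sech}^2$ shows that the matrix of unit outputs, with a column of ones adjoined, differs from $(\zeta_j)_j$ by $O(1)$ in the sum of the absolute values of its entries. The normal equations for $\mathbf c=(c_0,\dots,c_K)$ thus read

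$$(\Gamma+o(1))\sqrt N\,\mathbf c=N^{-1/2}\sum_jy_j\zeta_j+o(1).$$

Here the errors tend to zero in probability, uniformly on $\mathcal H^K$. The main term on the right does not depend on the $h_i$. By the central limit theorem it is asymptotically normal, with covariance a fixed positive multiple of $\Gamma$. The convergence is uniform in the conditioning, since the summands are bounded.

Hence, for large $N$ and with probability at least $1/3$, the event $\mathcal E$ holds and the normal equations have a unique solution, continuous on $\mathcal H^K$, with $0<|c_i|<N^{-1/4}$ throughout.

*The hidden weights.* With these output weights, the residuals $e_j=y_j-\beta(x,u_j)$ equal $y_j+o(1)$ uniformly. After division by $c_i$, the remaining critical point equations are

$$\sum_je_j\operatorname{sech}^2h_i(\varphi_i(u_j))\,(\varphi_i(u_j),1)=0,\qquad i=1,\dots,K.$$

The left side differs from $\mathcal G(h_i)$ by $O(\delta_1)+O(1/T)+o(1)$. For suitable $\delta_1$ and $T$, and large $N$, there is consequently a solution in $\mathcal H^K$. It is irreducible, because the $c_i$ are nonzero and the $K$ units have distinct hyperplanes.

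Finally, by the bound on (11), group $i$ consists of the $m+2$ samples on which the argument of unit $i$ is smallest in absolute value, provided that $T$ is large. So each critical parameter is obtained from at most $((m+2)!)^K$ choices of groups. The expected number of critical parameters is therefore at least

$$c\,N^{K(m+2)}N^{-2K}=c\,N^{mK}.$$

This completes the proof of Theorem 3. ■

**Remark 6.2** Two questions are not settled here. We do not know whether the exponent $2r$ in Theorem 2 can be lowered to $r+\varepsilon$. Nor do we know whether the particular nets (1) satisfy a polynomial bound for *all* generic data. By Proposition 5.4, such a bound cannot follow from definability alone. □

## A Some Facts about Definable Families

**Fact A.1** ([18]) Definable sets have finite decompositions into $C^k$ cells, for each $k$, and definable functions are piecewise $C^k$. Definable families of nonempty sets have definable choice functions, and definable equivalence relations have definable sets of representatives. The frontier $\overline Z\setminus Z$ of a nonempty definable set has smaller dimension than $Z$. The members of a definable family have boundedly many connected components. □

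**Fact A.2** For each definable family there is a constant $C$ with the following property. If a member lies in a cube of side $\delta$, then any two points in one of its components are joined, within that member, by a path of length at most $C\delta$. □

Indeed, triangulation and trivialization [18, Chapters 8 and 9] provide a definable family of connecting paths. Each coordinate of such a path has boundedly many intervals of monotonicity.

**Fact A.3** ([15, Corollary 5.2]) Fix $k$ and a definable family of subsets of $[-1,1]^p$ of dimension at most $r$. There is a constant $C$ such that each member is the union of the images of at most $C$ maps $(0,1)^r\to\mathbb R^p$ of class $C^k$, whose derivatives of order at most $k$ are bounded by $C$. The maps can be taken from one definable family. □

**Fact A.4** ([3]) Let $\Theta$ be definable of dimension $d$. Any $N$ sets from a fixed definable family of subsets of $\Theta$ determine at most $CN^d$ membership patterns. □

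In particular, definable families have finite Vapnik–Chervonenkis dimension. The relative deviation inequalities [5, Theorem 5.1] and a union bound give the last fact.

**Fact A.5** Fix a definable family of sets and $q>0$. There is a constant $C$ such that, if $N\ge2$ and $u_1,\dots,u_N$ are independent with common law $\mu$, then with probability at least $1-N^{-q}$,

$$\tfrac12n\mu(W)-C\log N\ \le\ \#\{j\le n\mid u_j\in W\}\ \le\ 2n\mu(W)+C\log N$$

for every $W$ in the family and every $n\le N$. □
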